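# Detection Lists under Uncertainty: A Gap-ETH-Tight Approximation Scheme for Solid Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ detections from a pool of candidate regions when the ground truth is uncertain. The distribution over scenes is given explicitly, and a list is scored by its expected total intersection over union under the best one-to-one matching to the objects. Greedy selection attains a $1-1/e$ fraction of the optimum. We remove this loss when the objects of each scene are disjoint and all candidates and objects are **solid**, meaning that each fills a fixed fraction of its convex hull. In any fixed dimension, with no restriction on scale, aspect ratio or orientation, we find a list within additive error $\epsilon$ per detection of the optimum in time $2^{2^{O(1/\epsilon)}}\mathrm{poly}(n)$, where $n$ is the input length. Under Gap-ETH the double exponential is necessary, even for axis-parallel boxes in the plane, and the least error attainable in polynomial time is $\Theta(1/\log\log n)$. On pixel grids, a slower variant needs no pool and competes with every list of solid unions of superpixels. If the objects need not be solid, improving on $1-1/e$ is NP-hard.

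## I. Introduction

We consider the step at which an object detector commits to a short list of regions, although the image admits several interpretations. Region-based systems arrive at this list in two stages:

1. propose a large pool of regions;
2. select a few that together account for the objects.

Rhinehart, Zhou, Hebert and Bagnell [1] gave the second stage an objective: match the list one-to-one to the objects and add up the intersection over union (IoU) of the matched pairs. They proved a factor of $1/2$ for a greedy algorithm that sees the ground truth, and trained a regressor to imitate it on new images. This leaves the test-time question open. Even with a perfect model of its own uncertainty, how close to the best list can an efficient detector get?

With one known scene, the problem is bipartite matching. With several possible scenes, one list must serve all of them, and the problem contains maximum coverage. The best general guarantee we know of is the factor $1-1/e$ for submodular maximization. That guarantee makes no use of the fact that detections are shapes.

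We determine what geometry adds. Our assumption is that regions are solid. Convex regions qualify, including rotated boxes in two or three dimensions. So do regions that are non-convex, perforated or disconnected by occlusion, provided they fill a fixed fraction of their hull. Throughout, the dimension is fixed, the scenes are listed with their probabilities, and the objects of a scene are disjoint. Our results are as follows.

- **An approximation scheme.** For solid candidates and objects, error $\epsilon$ per detection is attainable in time $2^{2^{O(1/\epsilon)}}\mathrm{poly}(n)$ (Theorem 1). On pixel grids the pool can be dispensed with, at the cost of a factor $n^{O(1/\epsilon^2)}$ (Theorem 3).
- **A matching lower bound.** Under Gap-ETH, selection from a pool requires time $2^{2^{\Omega(1/\epsilon)}}$, even for axis-parallel boxes and five scenes (Theorem 4).
- **The limits of the scheme.** Unless P = NP, solidity cannot be dropped, and the additive error cannot be made multiplicative (Theorem 5).

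The scheme rests on a structural fact (Theorem 2). The space of all solid regions can be cut into cells, without looking at the image, so that little IoU crosses between cells and each cell holds boundedly many objects of any scene. Selection then splits into small problems linked only by the budget. The lower bound comes from changes of aspect ratio: boxes of equal area can overlap in the pattern of a butterfly network, which can route any sparse graph along paths of logarithmic length.

These are results about what is computable, and we report no experiments. Unlike the greedy lists of [1], our lists for different budgets need not be nested.

## II. Related Work

List prediction by imitation of a greedy algorithm was developed for submodular rewards in [2], and extended to exponentially large sets of structured outputs in [3]. The value of an optimal assignment is monotone and submodular in either side [4]. Greedy selection on true marginal gains therefore attains $1-1/e$ for our objective [5]. Learned non-maximum suppression [6] also reasons jointly about detections. Hashing-based suppression [7] groups boxes by quantized size and position, as our cells do, for the purpose of speeding up suppression.

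For a single region and a single uncertain object, the problem is the Jaccard median. Chierichetti et al. [8] proved it hard and gave an approximation scheme, and Zhang [9] studies its convex surrogates. These works do not involve several predictions competing for objects.

Our algorithm is a shifting scheme in the tradition of [10]. The closest algorithms are those for independent sets of rectangles and convex polygons that may be slightly shrunk [11], [12], [13]. They too handle unbounded aspect ratios, and for axis-parallel boxes our partition resembles their grouping by width and height. Their objective is a weighted packing, whereas ours is an expected matching of possibly non-convex shapes. Recent work improves on $1-1/e$ for several geometric coverage problems [14] and gives Gap-ETH lower bounds for shifting schemes [15].

Dvořák and Norin [16] show that intersection graphs of convex sets of bounded aspect ratio have bounded asymptotic dimension, and that this fails for long thin boxes in three dimensions. Weighting overlaps by IoU lets us dispense with the aspect-ratio condition. We do so by mapping regions into the space of positive definite matrices. That this space has good random partitions follows from [17], [18]. We construct explicit ones, which makes the algorithm deterministic.

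The lower bound uses Beneš routing [19]. It was suggested by the fact that a product of two trees contains subgraphs with nearly linear separators [20].

## III. Approach

We first state the objective and the main guarantee. The algorithm then has two parts:

- **Partitioning the space of regions** into cells that barely interact.
- **Selecting within each cell**, and dividing the budget among the cells.

We close the section with versions that learn the values of the cells or generate their own candidates. All proofs are in the appendix.

### A. Objective function and main guarantee

Fix a dimension $d$. Implicit constants may depend on $d$, and logarithms are binary. A *region* is a bounded measurable set $c\subset\mathbb R^d$ of positive volume $|c|$. It is *$\sigma$-solid* if $|c|\ge\sigma|\mathrm{conv}\,c|$. Write
$$J(c,g)=\frac{|c\cap g|}{|c\cup g|}.$$

A *scene* $G$ is a finite set of regions, called objects, that are pairwise disjoint up to null sets. For a list $L$ of regions, $f(L;G)$ is the maximum weight of a matching between $L$ and $G$ with weights $J$. This is the score of [1]. For a random scene, put
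$$F(L)=\mathbb E f(L;G).$$

The input consists of a pool $C$, a finite list of scenes with rational probabilities, and a budget $k$. Its length is $n$, and $k\le n$. Regions are pixel masks or convex polytopes with rational vertices, so volumes, intersections and moments can be computed in polynomial time. Let $\mathrm{OPT}$ be the maximum of $F(L)$ over $L\subseteq C$ with $|L|\le k$. A list of length at most $k$ has *error $\epsilon$* if
$$F(L)\ge \mathrm{OPT}-\epsilon k .$$

**Theorem 1.** *Let $\sigma,\epsilon\in(0,1]$. If all candidates and objects are $\sigma$-solid, a list with error $\epsilon$ can be found deterministically in time*
$$2^{(2/\sigma)^{O(1/\epsilon)}}\,n^{O(1)}.$$
*In particular, for fixed $\sigma$, error $O(1/\log\log n)$ is attainable in polynomial time.*

If the best list has expected IoU $\beta$ per detection, the approximation ratio is $1-\epsilon/\beta$. It therefore tends to one whenever $\beta$ is bounded away from zero.

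### B. Partitioning the space of regions

**Theorem 2.** *For $\sigma,\epsilon\in(0,1]$ there are an integer $B=(2/\sigma)^{O(1/\epsilon)}$ and a family of $(\epsilon^{-1}\log(2/\sigma))^{O(1)}$ partitions of the set of all regions with the following properties.*

1. *No cell contains more than $B$ pairwise disjoint $\sigma$-solid regions.*
2. *For all $\sigma$-solid $c,g$, a uniformly chosen partition $\Pi$ satisfies*
$$J(c,g)\cdot\Pr[\Pi\text{ separates }c\text{ and }g]\le\epsilon .$$

The cell of a region depends only on its moments of degree at most two. Put $m=d+1$, and let $\Sigma_c$ be the average of $(1,x)(1,x)^\top$ over $x\in c$. Call a matrix *unipotent* if it is lower triangular with unit diagonal.

Given an integer $W$, a partition is specified by an offset $s\in\{0,\dots,W-1\}$ and an $m\times m$ unipotent matrix $\nu$ whose entries below the diagonal lie in $\{0,1/W,\dots,(W-1)/W\}$.

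> **Algorithm 1: Cell of a Region**
>
> **Input:** A region $c$ and parameters $W,s,\nu$.
>
> 1. Factor $\Sigma_c=U\,\mathrm{diag}(h)^2\,U^\top$, with $U$ unipotent and all $h_j>0$.
> 2. Let $a_j$ be the largest integer congruent to $s$ modulo $W$ with $2^{a_j}\le h_j$.
> 3. Put $D=\mathrm{diag}(2^{a_j+3Wj})_{j=1}^m$ and $\tilde U=D^{-1}UD$.
> 4. Factor $\nu\tilde U=\Gamma Q$ into unipotent matrices, with $\Gamma$ integral and the entries of $Q$ below the diagonal in $[0,1)$.
>
> **Output:** The label $(a,\Gamma)$.

Step 2 rounds the scales of the region. Steps 3 and 4 round its position and shear on a grid adapted to those scales.

For a cell $P$, let $F_P(A)=\mathbb E f(A;G\cap P)$ be the score of a list $A$ against the objects belonging to $P$. Different cells own different objects, so concatenating any lists $A_P$ gives
$$F\Big(\bigoplus_P A_P\Big)\ge\sum_P F_P(A_P).\tag{1}$$

Conversely, suppose the objects and the elements of $L$ are $\sigma$-solid. Fix an optimal matching of $L$ in each scene and delete the pairs that $\Pi$ separates. By Theorem 2, each pair loses at most $\epsilon$ on average over $\Pi$. Hence some partition in the family satisfies
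$$\sum_P F_P(L\cap P)\ge F(L)-\epsilon|L|.\tag{2}$$

### C. Selecting within a cell

A cell may contain arbitrarily many candidates and may meet arbitrarily many scenes. Nevertheless, only a bounded number of lists need to be tried. No assumption on shape is needed here.

**Lemma 1.** *Suppose every scene has at most $B$ objects in $P$. For any pool, one can compute a family $\mathcal A_P$ of $2^{\mathrm{poly}(B/\epsilon)}$ subsets of the pool such that, for every subset $A$, some $A'\in\mathcal A_P$ satisfies*
$$|A'|\le|A|,\qquad F_P(A')\ge F_P(A)-\epsilon|A|.$$
*The time is $2^{\mathrm{poly}(B/\epsilon)}$ times a polynomial in the size of the instance.*

> **Algorithm 2: List Selection**
>
> **Input:** A pool $C$, the scenes, and $k,\sigma,\epsilon$.
>
> For each partition of Theorem 2:
>
> 1. For each cell $P$ that contains an object, compute $\mathcal A_P$ from the pool $C\cap P$.
> 2. Choose $A_P\in\mathcal A_P$ to maximize $\sum_PF_P(A_P)$ subject to $\sum_P|A_P|\le k$, by dynamic programming over the budget.
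>
> **Output:** The concatenated list with the largest sum found.

Disjointness of objects is used only to obtain $B$. If each point lies in at most $p$ objects of a scene, as may happen with bounding boxes, everything holds with $pB$ in place of $B$.

### D. Learning the cell values

A learner need not model whole scenes. Let $b=\lfloor B/\epsilon\rfloor$. For each partition, each cell $P$ containing a candidate, and each $A\subseteq C\cap P$ with $|A|\le b$, regress the target $f(A;G\cap P)$ on the image. For fixed $\sigma$ and $\epsilon$ there are polynomially many targets, and each can be computed from one annotation.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose every such $F_P(A)$ is predicted to within $\xi|A|$. Running Algorithm 2 over these cells and subsets with the predicted values gives error $2\epsilon+2\xi$.*

### E. Growing chunks without a pool

Now let the image be an explicitly given pixel grid divided into superpixels, and let the objects be pixel masks. Following [1], a *chunk* is a nonempty union of superpixels. There are exponentially many chunks, but the first stage can be carried out with the same kind of guarantee as the second.

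**Theorem 3.** *Suppose the objects are $\sigma$-solid. In time $2^{(2/\sigma)^{O(1/\epsilon)}}n^{O(1/\epsilon^2)}$ one can find a list $L$ of at most $k$ chunks such that*
$$F(L)\ge F(L^*)-\epsilon k$$
*for every list $L^*$ of at most $k$ $\sigma$-solid chunks. Lists may repeat a chunk, and the chunks of $L$ need not be solid.*

## IV. Lower Bounds

Gap-ETH [21] asserts that, for some constant $\eta>0$, exponential time $2^{\Omega(N)}$ is needed to distinguish satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates an $\eta$ fraction of the clauses. We use it for deterministic algorithms.

**Theorem 4.** *Assume Gap-ETH. There is a constant $\gamma>0$ for which the following hold, even when all candidates and objects are axis-parallel boxes in the plane and there are five equally likely scenes.*

1. *No algorithm, given $\epsilon$, selects a list with error $\epsilon$ in time $2^{2^{\gamma/\epsilon}}n^{O(1)}$.*
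2. *No polynomial-time algorithm selects a list with error $\gamma/\log\log n$.*

Thus, for fixed $\sigma$, Theorem 1 is optimal up to the constant in the top exponent. Arbitrary solid masks, in any fixed dimension, are no harder in this sense than ordinary boxes. The next result explains the form of Theorem 1.

**Theorem 5.** *The following hold in the plane.*

1. *For every $\eta>0$ there is $\epsilon>0$ such that finding a list with $F(L)\ge(1-1/e+\eta)\mathrm{OPT}-\epsilon k$ is NP-hard when candidates are unit squares and objects are arbitrary unions of unit squares.*
2. *For some $\eta>0$, finding a list with $F(L)\ge(1-\eta)\mathrm{OPT}$ is NP-hard when candidates are parallelograms and objects are squares.*

## V. Conclusion

We have determined how well a detection list can be selected from a pool, given an explicit distribution over scenes of disjoint objects. For unrestricted shapes, the greedy factor $1-1/e$ is optimal unless P = NP. For solid shapes, any fixed additive error per detection is attainable in polynomial time, and under Gap-ETH its cost is doubly exponential. It remains open how much can be gained over greedy selection for solid shapes when a single ordering must serve every budget.

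## Appendix

### A. Proof of Theorem 2

Identify an affine function $\ell$ on $\mathbb R^d$ with its coefficient vector in $\mathbb R^m$. Its mean square over $c$ is $\|\ell\|_c^2=\ell^\top\Sigma_c\ell$, which is positive for $\ell\ne0$. Define
$$\rho(c,g)=\max_{\ell\ne0}\left|\log\frac{\|\ell\|_c}{\|\ell\|_g}\right|.$$
This distance is unchanged by invertible affine maps. We relate it in turn to IoU, to the cells, and to the number of disjoint objects.

**Lemma 2.** *If $c,g$ are $\sigma$-solid and $J=J(c,g)>0$, then*
$$\rho(c,g)\le d+4+\log(1/\sigma)+2\log(1/J).$$

*Proof.* We begin with the linear case of a Remez-type inequality. Let $\hat c$ be the closed convex hull of $c$. Scale $\ell$ so that $\max_{\hat c}|\ell|=\ell(z)=1$ for some $z\in\hat c$. For $t>0$, put $S=\{x\in\hat c:|\ell(x)|<t\}$.

Consider the images of $S$ under $x\mapsto z+\lambda(x-z)$, where $\lambda=1-2ti$ and $i=0,\dots,\lfloor1/(4t)\rfloor$. They lie in $\hat c$, and each has volume at least $2^{-d}|S|$. On the $i$th image, $\ell$ lies in $(2ti-t,2ti+t)$, so the images are disjoint. There are at least $1/(4t)$ of them, whence $|S|\le2^{d+2}t|\hat c|$.

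Take $t=\sigma J/2^{d+3}$. Then $|S|\le J|c|/2\le|c\cap g|/2$, so $|\ell|\ge t$ on at least half of $c\cap g$. Therefore
$$\|\ell\|_g^2\ge\frac{t^2|c\cap g|}{2|g|}\ge\frac{t^2J}{2}.$$
Since $\|\ell\|_c\le1$, we get $\|\ell\|_c/\|\ell\|_g\le2^{d+4}/(\sigma J^2)$. Exchange $c$ and $g$ to finish. ∎

**Lemma 3.** *There is $K\ge1$, depending only on $d$, such that Algorithm 1 has the following properties for every integer $W\ge1$.*

*(a) Regions with the same label satisfy $\rho\le KW$.*

*(b) For uniform $s$ and $\nu$, regions at distance $\rho$ receive different labels with probability at most $K(1+\rho)/W$.*

*Proof.* The factorization in Step 4 exists and is unique. Indeed, for $X=\nu\tilde U$ it amounts to
$$X_{ij}=\Gamma_{ij}+Q_{ij}+\sum_{j<l<i}\Gamma_{il}Q_{lj}\qquad(i>j).\tag{3}$$
In increasing order of $i-j$, this determines $\Gamma_{ij}$ and $Q_{ij}$ as an integer part and a fractional part.

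Consider two regions, and use primes for the second. Put $M=U\,\mathrm{diag}(h)$ and $Z=M^{-1}M'$. Since $\|\ell\|_c=|M^\top\ell|$, we have
$$2^\rho=\max(\|Z\|,\|Z^{-1}\|)$$
in the operator norm. The matrix $Z$ is lower triangular with $Z_{jj}=h'_j/h_j$. Thus $|\log h_j-\log h'_j|\le\rho$.

If $a=a'$, then $D=D'$. The unipotent matrix $V=\tilde U^{-1}\tilde U'=D^{-1}U^{-1}U'D$ then satisfies
$$V_{ij}=\theta_{ij}\,2^{-3W(i-j)}Z_{ij},\qquad
\theta_{ij}=\frac{h_i2^{-a_i}}{h'_j2^{-a_j}}\in(2^{-W},2^W).\tag{4}$$

(a) If also $\Gamma=\Gamma'$, then $V=Q^{-1}Q'$, whose entries are bounded in terms of $m$ alone. By (4), $\|Z\|=O(2^{3mW})$. The same bound holds for $Z^{-1}$ by symmetry.

(b) We may assume $\rho\le W$. The integers $a_j$ and $a'_j$ differ only if an integer congruent to $s$ lies between $\log h_j$ and $\log h'_j$. Hence $\Pr[a\ne a']\le m(1+\rho)/W$.

Fix $s$ with $a=a'$. By (4), $|V_{ij}|\le2^{-W}$ for $i>j$. Now $\nu\tilde U'=\Gamma(QV)$, and each entry of $QV$ is within $m2^{-W}$ of the corresponding entry of $Q$. By uniqueness, $\Gamma'=\Gamma$ unless some $Q_{ij}$ with $i>j$ is within $m2^{-W}$ of $0$ or $1$.

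We have $X_{ij}=\nu_{ij}+\sum_{j<l\le i}\nu_{il}\tilde U_{lj}$. By (3) and induction, $Q_{ij}$ is the fractional part of $\nu_{ij}+y$, where $y$ depends only on entries of $\nu$ nearer the diagonal. Conditional on those entries, $Q_{ij}$ is uniform on a shifted grid of spacing $1/W$ in $\mathbb R/\mathbb Z$. It lies within $m2^{-W}$ of an integer with probability at most
$$2m2^{-W}+1/W\le(2m+1)/W.$$
A union bound over the entries completes the proof. ∎

**Lemma 4.** *A family of pairwise disjoint $\sigma$-solid regions with pairwise distances at most $\Delta$ has $O(2^{2d\Delta}/\sigma)$ members.*

*Proof.* Apply an affine map so that one member has mean zero and identity covariance. Every member $g$ then satisfies
$$2^{-\Delta}|\ell|\le\|\ell\|_g\le2^\Delta|\ell|.$$

By the upper bound, the mean of $|x|^2$ over $g$ is at most $d4^\Delta$. So at least half of $g$ lies in the ball of radius $\sqrt{2d}\,2^\Delta$ about the origin.

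By the lower bound, $g$ has a point at distance at least $2^{-\Delta}$ from any given hyperplane. Choose $d+1$ points of $g$ in turn, each this far from a hyperplane through the earlier ones. They span a simplex of volume at least $2^{-d\Delta}/d!$. Solidity gives $|g|\ge\sigma2^{-d\Delta}/d!$.

The ball has volume $O(2^{d\Delta})$, and the members are disjoint. Comparing volumes proves the claim. ∎

To prove Theorem 2, take
$$W=\left\lceil K\big(d+7+\log(1/\sigma)\big)/\epsilon\right\rceil.$$
There are $W^{1+m(m-1)/2}$ choices of $(s,\nu)$. Lemmas 3(a) and 4 give property 1 with $B=O(2^{2dKW}/\sigma)=(2/\sigma)^{O(1/\epsilon)}$.

Property 2 is trivial when $J=0$. Otherwise, Lemmas 2 and 3(b), together with $J\log(1/J)\le1$, give
$$J\cdot\Pr[\text{separated}]\le\frac{KJ}{W}\big(d+5+\log(1/\sigma)+2\log(1/J)\big)\le\epsilon.$$

For our inputs, $U$ and the $h_j^2$ are rational, so labels can be computed exactly in time polynomial in $n$ and $W$. ∎

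### B. Proof of Lemma 1

We use the standard fact that there are unit vectors $\varphi(c)$ in a Hilbert space with
$$\langle\varphi(c),\varphi(g)\rangle=J(c,g).\tag{5}$$
To see this, draw independent uniform points from a box containing the regions, and let $\iota(c)$ be the index of the first point in $c$. Then $\Pr[\iota(c)=\iota(g)]=J(c,g)$, as in min-wise hashing [22]. Take $\varphi(c)$ to be the sequence of indicators of the events $\iota(c)=i$.

*Construction.* Define a pseudometric on the pool by
$$\tau(c,c')^2=\mathbb E\sum_{g\in G\cap P}\big(J(c,g)-J(c',g)\big)^2.$$
Greedily choose a maximal set of centers at pairwise distance greater than $\epsilon/2$. Assign each candidate to a center within $\epsilon/2$. From each resulting class keep $b=\lfloor B/\epsilon\rfloor$ members, or all of them if there are fewer. Let $\mathcal A_P$ consist of all sets of at most $b$ kept candidates, including the empty set.

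*Accuracy.* Given $A$, fix an optimal matching to $G\cap P$ in every scene. Let $v_c$ be the expected IoU earned by $c\in A$, so that $\sum_cv_c=F_P(A)\le B$. Delete the elements with $v_c<\epsilon$. At most $b$ remain.

Replace the survivors by distinct kept members of their own classes, each inheriting the matches of the element it replaces. By Cauchy–Schwarz, replacing $c$ by $c'$ loses at most $\tau(c,c')\le\epsilon$. Thus each element of $A$ costs at most $\epsilon$, whether it is deleted or replaced.

*Size.* The positive semidefinite operator $T=\mathbb E\sum_{g\in G\cap P}\varphi(g)\varphi(g)^\top$ has trace at most $B$, and
$$\tau(c,c')=|T^{1/2}\varphi(c)-T^{1/2}\varphi(c')|.$$
Let $E$ be the span of its eigenvectors with eigenvalue above $(\epsilon/8)^2$. Then $\dim E\le64B/\epsilon^2$. Each $T^{1/2}\varphi(c)$ has norm at most $\sqrt B$, and its component orthogonal to $E$ has norm at most $\epsilon/8$.

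The projections onto $E$ of these vectors, taken over the centers, are therefore more than $\epsilon/4$ apart. By comparing volumes, there are at most
$$(1+8\sqrt B/\epsilon)^{64B/\epsilon^2}$$
centers. Hence $|\mathcal A_P|\le2^{\mathrm{poly}(B/\epsilon)}$. The construction needs only the rational numbers $\tau(c,c')^2$, and never computes $\varphi$ or $T$. ∎

### C. Proof of Theorem 1 and Corollary 1

Let $L^*$ be optimal, and take a partition satisfying (2) for $L^*$. Apply Lemma 1 to each $L^*\cap P$. This gives a feasible choice in Algorithm 2 with sum at least $\mathrm{OPT}-2\epsilon k$. By (1), the output has at least this value. Running the algorithm with $\epsilon/2$ gives error $\epsilon$.

Each partition has at most $n$ relevant cells. Each value $F_P(A)$ takes one matching computation per scene. The total time is therefore
$$2^{\mathrm{poly}(B/\epsilon)}n^{O(1)}=2^{(2/\sigma)^{O(1/\epsilon)}}n^{O(1)}.$$
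For fixed $\sigma$, this is polynomial when $\epsilon$ is a sufficiently large constant divided by $\log\log n$.

For the corollary, the deletion step of Lemma 1 alone gives a feasible choice of sets of size at most $b$, with true sum at least $\mathrm{OPT}-2\epsilon k$. Every feasible sum is predicted to within $\xi k$. Maximizing the predicted sum thus loses at most a further $2\xi k$. ∎

### D. Proof of Theorem 3

Put $t=\lceil4/\epsilon^2\rceil$. For every $t$-tuple $(g_1,\dots,g_t)$ of objects in the input, with repetition allowed, compute a chunk maximizing $\sum_iJ(c,g_i)$. This sum depends only on the integer vector
$$(|c|,|c\cap g_1|,\dots,|c\cap g_t|).$$
The vector is additive over superpixels and takes at most $(n+1)^{t+1}$ values, so dynamic programming finds a maximizer. Let the pool contain $k$ copies of each maximizer. Run Algorithm 2, giving every cell its own copy of the entire pool. Neither Lemma 1 nor (1) requires candidates to be solid or to belong to the cell.

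Fix $L^*$ and a partition satisfying (2). In a cell $P$, fix matchings attaining $F_P(L^*\cap P)$. Discard elements that are never matched. For any other element $c$, let $\mu$ be the law of its partner, conditional on its being matched.

We use Maurey's sampling argument. For independent $g_1,\dots,g_t\sim\mu$,
$$\mathbb E\Big|\frac1t\sum_i\varphi(g_i)-\mathbb E_\mu\varphi(g)\Big|^2\le\frac1t.$$
Some tuple therefore has deviation at most $\epsilon/2$. By (5), its average IoU with every chunk is within $\epsilon/2$ of the expectation under $\mu$. Its maximizer $c'$ consequently satisfies
$$\mathbb E_\mu J(c',g)\ge\mathbb E_\mu J(c,g)-\epsilon.$$

Replacing each $c$ by a separate copy of its $c'$, with the same matches, loses at most $\epsilon$ per element. Together with (2) and Lemma 1, the total loss is at most $3\epsilon k$. Rescale $\epsilon$. The pool has size $n^{O(1/\epsilon^2)}$, which gives the stated time. ∎

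### E. Proof of Theorem 4

Write $\mathrm{vc}(H)$ for the size of a minimum vertex cover of $H$. We use the standard linear-size gap-preserving reductions [23], [24] in the following form.

> For some $\delta>0$, given a graph $H$ with $N$ vertices and maximum degree three, and an integer $\kappa\le N$, it is NP-hard to distinguish $\mathrm{vc}(H)\le\kappa$ from $\mathrm{vc}(H)\ge\kappa+\delta N$. Under Gap-ETH, this requires time $2^{\Omega(N)}$.

**Lemma 5.** *From $H$ one can construct in polynomial time a graph $H'$ with $O(N\log N)$ vertices, obtained by subdividing each edge an even number of times, together with axis-parallel boxes $c_v$ for its vertices and pairwise disjoint axis-parallel boxes $g_e$ for its edges, such that*
$$J(c_v,g_e)=\begin{cases}1/27&\text{if }v\in e,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For a nonempty binary string $a$, let $a^-$ be $a$ without its last bit. The butterfly $\mathcal B_R$ has as vertices the pairs of strings $(a,b)$ with $|a|+|b|=R$. For each pair of nonempty strings with $|a|+|b|=R+1$, it has an edge $[a,b]$ joining $(a^-,b)$ to $(a,b^-)$.

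*Step 1: drawing the butterfly.* Let $X_\varnothing=[0,1]$. Let $X_{a0}$ and $X_{a1}$ be the closed left and right thirds of $X_a$, and let $Y_a$ be its open middle third. The intervals $Y_a$ are pairwise disjoint. Moreover, $X_p$ contains $Y_a$ if $p$ is a prefix of $a$, and misses it otherwise.

Represent the vertex $(a,b)$ by $X_a\times X_b$, of area $3^{-R}$. Represent the edge $[a,b]$ by $Y_a\times Y_b$, of area $3^{-R-3}$. The edge boxes are disjoint. The box of $(p,q)$ meets that of $[a,b]$ exactly when $p$ and $q$ are prefixes of $a$ and $b$. Since their total length is smaller by one, this says that $(p,q)$ is an endpoint of the edge. In that case the vertex box contains the edge box, and the IoU is $1/27$.

*Step 2: changing parity.* A vertex $(a,\varnothing)$ has exactly two edges, $[a,0]$ and $[a,1]$. We may *split* it into two adjacent vertices with boxes
$$X_a\times[-\tfrac13,\tfrac23]\quad\text{and}\quad X_a\times[\tfrac13,\tfrac43],$$
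giving the new edge the box $Y_a\times[\frac49,\frac59]$. The areas are as before.

Among the old edge boxes, the first new vertex box meets only that of $[a,0]$ and the second only that of $[a,1]$, and each contains the box it meets. The new edge box lies in both new vertex boxes. It also lies in $Y_a\times Y_\varnothing$, so it misses every other vertex box and edge box. Any set of such vertices can thus be split without changing the IoU pattern.

*Step 3: routing.* Consider pairs $(w,w')$ of strings of length $r$, where $w$ begins with $0$, $w'$ begins with $1$, and no string is used twice. We claim that $\mathcal B_r$ has vertex-disjoint paths joining each $(\varnothing,w)$ to its $(\varnothing,w')$. Each path has $2r$ edges and a midpoint of the form $(a,\varnothing)$.

This is Beneš's argument [19]. For $r=1$, use the path $(\varnothing,0),(0,\varnothing),(\varnothing,1)$. For $r>1$, the pairs $(w^-,w'^-)$ form a bipartite multigraph of maximum degree two. Properly color its edges with $\alpha\in\{0,1\}$. For a pair of color $\alpha$, step to $(\alpha,w^-)$ and $(\alpha,w'^-)$. The vertices whose first string begins with $\alpha$ form a copy of $\mathcal B_{r-1}$, so induction completes the paths.

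*Step 4: embedding $H$.* Take $r=\lceil\log N\rceil+2$ and $R=r+2$. Give the vertices of $H$ distinct labels of length $r$ beginning with $0$. Give its edges distinct labels of length $r$ beginning with $1$. The vertex–edge incidence graph is bipartite with maximum degree three. By König's theorem, its edges split into three matchings, which we index by $p\in\{00,01,10\}$.

The vertices $(pa,b)$ of $\mathcal B_R$ form three disjoint copies of $\mathcal B_r$. Route matching $p$ in copy $p$, where label $w$ has terminal $(p,w)$.

Represent label $w$ by the hub $(0,w0)$. This hub is adjacent to $(00,w)$ and $(01,w)$, and it reaches the third terminal along
$$(0,w0),\ (\varnothing,w00),\ (1,w0),\ (10,w).$$
The first three of these vertices lie outside the three copies, and they are distinct for distinct labels.

The incidences have now become internally disjoint paths between hubs, of length $2r+2$ or $2r+6$. Each edge of $H$ is a union of two such paths, so it has even length $O(\log N)$. Split one vertex of the form $(a,\varnothing)$ on it. Its length becomes odd, so it has an even number of internal vertices. Keep only the hubs and the vertices and edges of these paths. ∎

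Let $2s$ be the total number of subdivision vertices. Subdividing an edge twice increases the vertex cover number by exactly one, so $\mathrm{vc}(H')=\mathrm{vc}(H)+s$. Set $k=\kappa+s=O(N\log N)$, and let the pool be $\{c_v\}$.

Greedily color the edges of $H'$ properly with five colors. The boxes of each color form a scene of probability $1/5$. In each scene a candidate overlaps at most one object, so
$$F(L)=\frac{\#\{\text{edges of }H'\text{ covered by }L\}}{135}.$$

If $\mathrm{vc}(H)\le\kappa$, some list of length at most $k$ covers all edges. If $\mathrm{vc}(H)\ge\kappa+\delta N$, every such list misses at least $\delta N$ edges, since adding an endpoint of each missed edge produces a cover.

Choose a constant $\gamma>0$ so small that $\epsilon=2\gamma/\log N$ satisfies $\epsilon k<\delta N/135$. A list with error $\epsilon$ then distinguishes the two cases. The instance has size polynomial in $N$, so an algorithm as in part 1 would do this in time $2^{\sqrt N}N^{O(1)}$. This contradicts Gap-ETH.

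For part 2, pad the pool with boxes that miss every object until $2^{\sqrt N}\le n\le2^{O(\sqrt N)}$. Then $\gamma/\log\log n\le2\gamma/\log N$. A polynomial-time algorithm would again distinguish the cases in time $2^{O(\sqrt N)}$. ∎

### F. Proof of Theorem 5

*Part 1.* We use Feige's theorem [25, Theorem 5.3] in its bounded form. For every $\eta>0$ there is a constant $\Delta$ for which the following is NP-hard. Given $u$ elements, each in at most $\Delta$ sets, and sets of size at most $\Delta$, distinguish whether $k$ sets cover all elements or any $k$ sets cover at most $(1-1/e+\eta/2)u$. The bound $\Delta$ comes from the construction in [25], which uses a bounded-occurrence formula, constantly many repetitions and partition systems of constant size. We may assume $k\le u$.

Represent the sets by disjoint unit squares, which form the pool. Represent an element by the union of the squares of its sets, padded with private unit squares to area $\Delta$. Greedily color the elements with $\Delta^2$ colors so that elements sharing a set get different colors. Each color class is a scene of disjoint objects. Make these scenes equally likely.

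Then $F(L)$ is the number of covered elements divided by $\Delta^3$. For $\epsilon<\eta/(2\Delta^3)$, the stated guarantee distinguishes the two cases.

*Part 2.* Let $H$ be as in Appendix E, with vertex set $\{1,\dots,N\}$, and let $k=\kappa$. The candidates are the equal-area parallelograms
$$c_l=\{(x,y):0\le x\le2N,\ |y-lx+l^2|\le1/4\}.$$
Represent an edge $\{i,j\}$ by the axis-parallel square of side $1/(10N)$ centered at $(i+j,ij)$. These squares are disjoint.

At the center of this square, $y-lx+l^2=(l-i)(l-j)$. Over the square, this quantity differs from its central value by at most $1/10$. The square therefore lies in $c_i$ and $c_j$ and misses every other candidate.

Form five equally likely scenes from a proper edge coloring. Then $F(L)$ is proportional to the number of covered edges. Since $H$ has at most $3N/2$ edges, a ratio $1-\eta$ with $\eta<2\delta/3$ distinguishes the two cases. ∎
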